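# A SHORT PROOF OF THE CHARACTERIZATIONS OF FULLY HÖLDERIAN STABLE MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q>1$ and $s>0$, and consider a lower semicontinuous parametric function on a Hilbert space that is continuously prox-regular and satisfies the $s$-order basic constraint qualification. Zheng, Zhu, and Ng [*SIAM J. Optim.*, 28 (2018), pp. 2601–2624] characterized its fully stable $(q,s)$-minima in four ways, by growth conditions and by Hölder regularity of the partial subdifferential at a local minimizer. We give a short, self-contained proof of their theorem from two lemmas that involve no parameter. Neither convex envelopes nor maximal monotone operators are needed. Under the same assumptions on the function, the proof works in every Asplund space.

**Key words.** fully Hölderian stable minimum, uniform Hölder growth condition, prox-regularity, metric regularity

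**AMS subject classifications.** 90C31, 90C30, 49J52

## 1. Introduction.

Let $X$ be a Banach space, $P$ a metric space, and $f:X\times P\to\overline{\mathbb R}:=\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous function. We are concerned with the local solutions of

$$\mathcal P(u^*,p)\qquad \text{minimize } f(x,p)-\langle u^*,x\rangle \text{ over } x\in X,$$

as the tilt $u^*\in X^*$ and the parameter $p\in P$ vary. Poliquin and Rockafellar [15] studied Lipschitz dependence on the tilt, and Levy, Poliquin, and Rockafellar [9] studied Lipschitz dependence on both variables. Mordukhovich and Nghia [13] allowed the exponent $\frac12$ in $p$, and Zheng and Ng [16] allowed Hölder dependence on the tilt. Zheng, Zhu, and Ng [18] unified these notions in the fully stable $(q,s)$-minimum. Their main result [18, Theorem 4.2] reads as follows: *if $X$ is a Hilbert space, $q>1$, $s>0$, and $f$ is continuously prox-regular and satisfies the $s$-order basic constraint qualification, then statements* (i)–(v) *of Theorem 4.1 below are equivalent.*

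The proof in [18] has two long parts. The first produces minimizers of the perturbed problems, with uniform growth. It consists of Lemma 3.2 and Theorems 3.1 and 3.2 there, and it twice applies a growth theorem imported from [16]. The second shows that nearby stationary points are minimizers (Lemma 2.2 and Propositions 3.4 and 3.4′ there). It uses convex envelopes, smoothness of their conjugates, resolvents, and a local maximality property of monotone operators.

We replace each part by one short lemma about a single function. Lemma 3.1 bounds the diameter of a set of approximate minimizers, and this one bound yields the location, existence, uniqueness, and growth of the exact minimizer. Lemma 3.2 identifies a stationary point with a minimizer by solving one minimization problem on a dual ball. We then compare all five statements with a single inequality for the subdifferential, so that the construction is carried out only once. The outside tools are Ekeland's principle, the subdifferential sum rule, Cantor's intersection theorem, and the Banach–Alaoglu theorem. No inner product is used, and so $X$ may be any Asplund space.

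Several ingredients have earlier sources. Deriving growth from regularity of the subdifferential by Ekeland's principle is an established method; see [3, 16, 17]. The use of shrinking sublevel sets is the well-posedness criterion of Furi and Vignoli [5]. Passing to the conjugate function is familiar in tilt stability [2, 15, 18], and the minimization in Lemma 3.2 is Moreau's proximal construction [14] applied to that conjugate. It takes the place of Minty's theorem [10]. The closing exchange of two parameters follows [18, Theorem 4.1]; cf. [13]. For the Lipschitz case, see also [12] in Asplund spaces and the approach through variational convexity in [1, 6] (finite dimensions) and [7] (Banach spaces with geometric assumptions).

Section 2 fixes notation and assumptions. Section 3 proves the two lemmas, and section 4 deduces the theorem.

## 2. Preliminaries.

Unless stated otherwise, $X$ is an Asplund space, that is, a Banach space whose separable subspaces have separable duals. Every Hilbert space is Asplund. We write $B(x,r)$ and $B[x,r]$ for open and closed balls, in whichever space the center lies.

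For a proper lower semicontinuous $g:X\to\overline{\mathbb R}$, let $\partial g$ be the Mordukhovich limiting subdifferential, which is empty outside $\operatorname{dom}g$. We need only the following standard properties [11].

- If $x$ is a local minimizer of $g$ with finite value, then $0\in\partial g(x)$.
- For $u^*\in X^*$, one has $\partial(g-u^*)(x)=\partial g(x)-u^*$.
- If $h$ is convex and Lipschitz, then $\partial(g+h)(x)\subset\partial g(x)+\partial h(x)$, where $\partial h$ is the subdifferential of convex analysis [11, Theorem 2.33].

Ekeland's principle [4] states that if $g$ is proper and lower semicontinuous on a complete metric space, $\sigma,t>0$, and $g(x)\le\inf g+\sigma t<+\infty$, then some $y$ with $d(x,y)\le t$ minimizes $g+\sigma d(\cdot,y)$. It has the following well-known consequence.

**LEMMA 2.1.** *Let $g:X\to\overline{\mathbb R}$ be proper and lower semicontinuous, $x\in\operatorname{dom}g$, and $\sigma,t>0$. If $g\ge g(x)-\sigma t$ on $B[x,2t]$, then there exist $y\in B[x,t]$ and $y^*\in\partial g(y)$ with $\|y^*\|\le\sigma$.*

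*Proof.* Ekeland's principle on $B[x,2t]$ gives $y\in B[x,t]$ that is a local minimizer of $g+\sigma\|\cdot-y\|$. Hence $0\in\partial g(y)+B[0,\sigma]$. ∎

Put $f_p:=f(\cdot,p)$. Fix $(\bar x,\bar p,\bar x^*)$ with $\bar x^*\in\partial f_{\bar p}(\bar x)$, and let

$$W_\delta:=B(\bar x^*,\delta)\times B(\bar p,\delta)\subset X^*\times P.$$

The two assumptions of the theorem are taken from [9, 18].

**DEFINITION 2.1.** *The function $f$ is continuously prox-regular at $(\bar x,\bar p,\bar x^*)$ if there exist $\rho,\gamma>0$ such that*

$$f_p(y)\ge f_p(x)+\langle x^*,y-x\rangle-\frac\rho2\|y-x\|^2 \tag{2.1}$$

*whenever $x,y\in B(\bar x,\gamma)$, $(x^*,p)\in W_\gamma$, and $x^*\in\partial f_p(x)$.*

The original definition requires (2.1) only when $f_p(x)$ is below a level exceeding $f(\bar x,\bar p)$. It also requires $f_p(x)\to f(\bar x,\bar p)$ as $(x,p,x^*)\to(\bar x,\bar p,\bar x^*)$ with $x^*\in\partial f_p(x)$. Together these imply Definition 2.1 for small $\gamma$, so our theorem covers either formulation.

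**DEFINITION 2.2.** *For $s>0$, the function $f$ satisfies the $s$-order basic constraint qualification, $s$-$(\mathcal{BCQ})$, at $(\bar x,\bar p)$ if there exist $\ell>0$ and neighborhoods $U$ of $\bar p$ and $G$ of $(\bar x,f(\bar x,\bar p))$ such that*

$$\operatorname{epi}f_p\cap G\subset\operatorname{epi}f_{p'}+\ell\, d(p,p')^s\,\big(B[0,1]\times[-1,1]\big)\qquad\forall p,p'\in U. \tag{2.2}$$

## 3. Hölder growth and stationary points.

The first lemma passes from an approximate minimizer to an exact one with $q$-order growth. Its constants do not depend on the function.

**LEMMA 3.1.** *Given $q>1$ and $r,L>0$, there exist $\varepsilon\in(0,r)$ and $\kappa>0$ with the following property. Let $g:X\to\overline{\mathbb R}$ be a proper lower semicontinuous function such that*

(a) *$\|y_1-y_2\|^{q-1}\le L\|y_1^*-y_2^*\|$ whenever $y_i^*\in\partial g(y_i)$, $\|y_i\|\le2r$, and $\|y_i^*\|\le r$ $(i=1,2)$;*

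(b) *$g\ge-\varepsilon$ on $B[0,2r]$, and $g(a)\le\varepsilon$ for some $a\in B[0,r/4]$.*

*Then there exists $\xi\in B[0,r/2]$ such that $g(\xi)\le\varepsilon$ and*

$$\kappa\|x-\xi\|^q\le g(x)-g(\xi)\qquad\forall x\in B[0,r]. \tag{3.1}$$

*Proof.* Let $K:=2+(2L)^{1/(q-1)}$, and choose $\tau\in(0,1)$ with $K\tau\le r/4$ and $\tau^{q-1}\le r$. Put $\varepsilon:=\tau^q/3$ and $\kappa:=\varepsilon/(2r)^q$. Then $2\tau\le r/4$, $\varepsilon<r$, and $\kappa K^q\le1$. For $0<t\le\tau$, define

$$A_t:=\{x\in B[0,r]\cap\operatorname{dom}g:\ g\ge g(x)-t^q\text{ on }B[x,2t]\}.$$

If $x_1,x_2\in A_t$, Lemma 2.1 gives $y_i\in B[x_i,t]$ and $y_i^*\in\partial g(y_i)$ with $\|y_i^*\|\le t^{q-1}$. By (a), $\|y_1-y_2\|^{q-1}\le2Lt^{q-1}$. Therefore

$$\operatorname{diam}A_t\le Kt. \tag{3.2}$$

By (b), the set $D:=\{x\in B[0,r]:g(x)\le2\varepsilon\}$ contains $a$ and lies in $A_\tau$. Thus (3.2) gives $D\subset B[a,K\tau]\subset B[0,r/2]$.

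Let $m:=\inf_{B[0,r]}g\in[-\varepsilon,\varepsilon]$. For $0<t\le\varepsilon^{1/q}$, consider the nonempty closed sets

$$S_t:=\{x\in B[0,r]:g(x)\le m+t^q\}\subset D.$$

For $x\in S_t$ we have $B[x,2t]\subset B[0,r]$, so $S_t\subset A_t$ and $\operatorname{diam}S_t\le Kt$. By Cantor's theorem these nested sets have exactly one common point $\xi$. It belongs to $B[0,r/2]$ and is the unique minimizer of $g$ on $B[0,r]$.

Now let $x\in B[0,r]\setminus\{\xi\}$. If $g(x)-m\le\varepsilon$, take $t:=(g(x)-m)^{1/q}$. Then $x,\xi\in S_t$, and $\kappa\|x-\xi\|^q\le\kappa K^qt^q\le g(x)-m$. Otherwise, $\kappa\|x-\xi\|^q\le\kappa(2r)^q=\varepsilon<g(x)-m$. This proves (3.1). ∎

The second lemma says that if tilted minimizers depend continuously on the tilt, then a nearby point with a quadratic minorant is one of them.

**LEMMA 3.2.** *Let $X$ be any Banach space, $g:X\to\overline{\mathbb R}$, $C\subset X$, $x\in C\cap\operatorname{dom}g$, $x^*\in X^*$, and $\rho,\delta>0$. Suppose that*

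$$g(y)\ge g(x)+\langle x^*,y-x\rangle-\frac\rho2\|y-x\|^2\qquad\forall y\in C. \tag{3.3}$$

*Let $M:B[x^*,\delta]\to C$ be a norm-continuous mapping such that $M(u^*)$ minimizes $g-u^*$ on $C$ for each $u^*$. If $\rho\|M(x^*)-x\|<\delta$, then $M(x^*)=x$.*

*Proof.* Replacing $g$ by $g(x+\cdot)-g(x)-x^*$ and translating $C$ and $M$, we may assume that $x=0$, $x^*=0$, and $g(0)=0$. For $\|u^*\|\le\delta$, let

$$\phi(u^*):=\sup_{y\in C}\{\langle u^*,y\rangle-g(y)\}=\langle u^*,M(u^*)\rangle-g(M(u^*)).$$

Since $0\in C$ and (3.3) holds,

$$0\le\phi(u^*)\le\langle u^*,M(u^*)\rangle+\frac\rho2\|M(u^*)\|^2. \tag{3.4}$$

The function $\phi+\frac1{2\rho}\|\cdot\|^2$ is weak\* lower semicontinuous, so it has a minimizer $v^*$ on the weak\* compact ball $B[0,\delta]$. Comparison with $0$ and (3.4) give

$$\frac1{2\rho}\|v^*\|^2\le\phi(0)\le\frac\rho2\|M(0)\|^2.$$

Hence $\|v^*\|<\delta$. Put $y:=M(v^*)$. The definition of $\phi$ gives $\phi(u^*)-\phi(v^*)\le\langle u^*-v^*,M(u^*)\rangle$. Thus, for $h^*\in X^*$ and small $t>0$, the minimality of $v^*$ implies

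$$0\le\langle h^*,M(v^*+th^*)\rangle+\frac{\|v^*+th^*\|^2-\|v^*\|^2}{2\rho t}.$$

Let $t\downarrow0$, first with $h^*=-v^*$, and then with an arbitrary unit vector $h^*$, using $\|v^*+th^*\|\le\|v^*\|+t$. We obtain

$$\langle v^*,y\rangle\le-\frac{\|v^*\|^2}{\rho}\qquad\text{and}\qquad\|y\|\le\frac{\|v^*\|}{\rho}.$$

Substitution in (3.4) gives $0\le-\|v^*\|^2/(2\rho)$. Hence $v^*=0$ and $M(0)=y=0$. ∎

## 4. Characterizations of the fully stable $(q,s)$-minimum.

Let $q>1$ and $s>0$. We recall the stability notions of [18] in terms of two inequalities. The first is the growth inequality

$$\kappa\|x-u\|^q\le f_p(x)-f_p(u)-\langle u^*,x-u\rangle\qquad\forall x\in B(\bar x,r), \tag{4.1}$$

in which $f_p(u)$ is understood to be finite. The second concerns a mapping $\vartheta$ on $W_\delta$. It requires that

$$\|x_1-x_2\|^q\le L\big(\|u_1^*-u_2^*\|\,\|x_1-x_2\|+d(p_1,p_2)^s\big) \tag{4.2}$$

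whenever $(u_i^*,p_i)\in W_\delta$ and $x_i=\vartheta(u_i^*,p_i)$ for $i=1,2$. By a *solution mapping* we mean any mapping $\vartheta:W_\delta\to B(\bar x,r)$, for some $r,\delta>0$, with $\vartheta(\bar x^*,\bar p)=\bar x$.

**DEFINITION 4.1.** (a) *The point $\bar x$ is a c-fully stable $q$-order minimizer of $f$ for $(\bar x^*,\bar p)$ if there exist $\kappa>0$ and a solution mapping $\vartheta$ such that $\lim_{p\to\bar p}\vartheta(\bar x^*,p)=\bar x$ and* (4.1) *holds with $u=\vartheta(u^*,p)$ for all $(u^*,p)\in W_\delta$.*

(b) *The function $f$ satisfies the uniform $q$-order growth condition at $(\bar x,\bar p,\bar x^*)$ if there exist $\kappa,r,\delta>0$ such that* (4.1) *holds whenever $u\in B(\bar x,r)$, $(u^*,p)\in W_\delta$, and $u^*\in\partial f_p(u)$.*

(c) *The function $f$ gives a fully stable $(q,s)$-minimum at $\bar x$ for $(\bar x^*,\bar p)$ if there exist $L>0$ and a solution mapping $\vartheta$ satisfying* (4.2) *such that $\vartheta(u^*,p)$ is the unique minimizer of $f_p-u^*$ on $B(\bar x,r)$ for all $(u^*,p)\in W_\delta$.*

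Statements (i)–(v) below are those of [18, Theorem 4.2]. Statement (vi) is the link between them. It does not assert that the perturbed problems have stationary points, and it does not compare different parameters.

**THEOREM 4.1.** *Let $X$ be an Asplund space (for example, a Hilbert space), $P$ a metric space, and $f:X\times P\to\overline{\mathbb R}$ a proper lower semicontinuous function. Let $q>1$, $s>0$, and $\bar x^*\in\partial f_{\bar p}(\bar x)$. Suppose that $f$ is continuously prox-regular at $(\bar x,\bar p,\bar x^*)$ and satisfies $s$-$(\mathcal{BCQ})$ at $(\bar x,\bar p)$. Then the following are equivalent:*

(i) *$\bar x$ is a c-fully stable $q$-order minimizer of $f$ for $(\bar x^*,\bar p)$.*

(ii) *$f$ satisfies the uniform $q$-order growth condition at $(\bar x,\bar p,\bar x^*)$.*

(iii) *$f$ gives a fully stable $(q,s)$-minimum at $\bar x$ for $(\bar x^*,\bar p)$.*

(iv) *$\bar x$ is a local minimizer of $f_{\bar p}-\bar x^*$, and there exist $L>0$ and a solution mapping $\vartheta$ satisfying* (4.2) *and*

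$$(\partial f_p)^{-1}(u^*)\cap B(\bar x,r)=\{\vartheta(u^*,p)\}\qquad\forall(u^*,p)\in W_\delta. \tag{4.3}$$

(v) *$\bar x$ is a local minimizer of $f_{\bar p}-\bar x^*$, and there exist $L>0$ and a solution mapping $\vartheta$ satisfying* (4.3) *and*

$$\|\vartheta(u_1^*,p)-\vartheta(u_2^*,p)\|\le L\|u_1^*-u_2^*\|^{\frac1{q-1}}\qquad\forall(u_1^*,p),(u_2^*,p)\in W_\delta. \tag{4.4}$$

(vi) *$\bar x$ is a local minimizer of $f_{\bar p}-\bar x^*$, and there exist $L,\gamma>0$ such that*

$$\|x_1-x_2\|^{q-1}\le L\|x_1^*-x_2^*\| \tag{4.5}$$

*whenever $x_i\in B(\bar x,\gamma)$, $(x_i^*,p)\in W_\gamma$, and $x_i^*\in\partial f_p(x_i)$ $(i=1,2)$.*

*Proof.* Replace $f(x,p)$ by $f(\bar x+x,p)-f(\bar x,\bar p)-\langle\bar x^*,x\rangle$. This moves all the epigraphs by one affine homeomorphism of $X\times\mathbb R$, so (2.2) persists with another constant. Prox-regularity and the six statements are unaffected. We may therefore assume that $\bar x=0$, $\bar x^*=0$, and $f(0,\bar p)=0$.

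*Step 1: each of* (ii), (iv), *and* (v) *implies* (vi). Suppose that (4.1) holds for $(u,u^*)=(x_1,x_1^*)$ and $(u,u^*)=(x_2,x_2^*)$, with the same $p$ and with $x_1,x_2\in B(0,r)$. Testing each inequality at the other point and adding, we get

$$2\kappa\|x_1-x_2\|^q\le\langle x_1^*-x_2^*,x_1-x_2\rangle\le\|x_1^*-x_2^*\|\,\|x_1-x_2\|. \tag{4.6}$$

Thus (ii) gives (4.5), and it gives local minimality on taking $(u,p,u^*)=(0,\bar p,0)$. Setting $p_1=p_2$ in (4.2) shows that (iv) implies (v). Finally, (4.3) and (4.4) give (4.5).

*Step 2: each of* (i) *and* (iii) *implies* (vi). In both cases $\vartheta(u^*,p)$ minimizes $f_p-u^*$ on $B(0,r)$. In particular, $0$ is a local minimizer of $f_{\bar p}$. Moreover, (4.4) holds for some $L$, and $\vartheta(0,p)\to0$ as $p\to\bar p$. Under (i) these two facts come from (4.6) and the definition, and under (iii) both come from (4.2). They show that $\vartheta$ is continuous at $(0,\bar p)$.

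Take $\rho,\gamma$ from Definition 2.1, put $C:=B(0,\min\{r,\gamma\})$, and decrease $\delta$ so that $\vartheta(W_\delta)\subset C$. If $x^*\in\partial f_p(x)$ and $(x,p,x^*)$ is close enough to $(0,\bar p,0)$, then $x\in C$, inequality (2.1) holds for all $y\in C$, and

$$B[x^*,\delta/2]\times\{p\}\subset W_\delta,\qquad\rho\|\vartheta(x^*,p)-x\|<\delta/2.$$

Lemma 3.2, with $g=f_p$, $M=\vartheta(\cdot,p)$, and radius $\delta/2$, gives $x=\vartheta(x^*,p)$. Now (4.5) follows from (4.4).

*Step 3:* (vi) *implies* (i)–(v). Decrease $\gamma$ in (vi) so that $f_{\bar p}\ge0$ on $B(0,\gamma)$ and the following holds: if $p,p'\in B(\bar p,\gamma)$, $\|x\|<\gamma$, and $f_p(x)<\gamma$, then there exists $x'$ with

$$\|x'-x\|\le\ell\,d(p,p')^s\qquad\text{and}\qquad f_{p'}(x')\le f_p(x)+\ell\,d(p,p')^s. \tag{4.7}$$

This is (2.2) applied to $(x,f_p(x))$, which lies in $G$ for small $\gamma$ because $f$ is lower semicontinuous at $(0,\bar p)$.

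Put $r:=\gamma/4$, and let $\varepsilon,\kappa$ be given by Lemma 3.1 for $q$, $r$, and the constant $L$ of (4.5). Choose $\delta\in(0,r)$ so small that

$$\eta:=\ell(2\delta)^s\le\min\{r/4,1\}\qquad\text{and}\qquad\eta+2r\delta\le\varepsilon.$$

For $(u^*,p)\in W_\delta$, the function $g:=f_p-u^*$ satisfies hypothesis (a) of Lemma 3.1, by (4.5). To verify (b), we use (4.7) in both directions.

- Moving $x=0$ from $\bar p$ to $p$ gives $a$ with $\|a\|\le\eta\le r/4$ and $f_p(a)\le\eta$. Hence $g(a)\le\varepsilon$.
- If $\|x\|\le2r$ and $f_p(x)<0$, moving $x$ from $p$ to $\bar p$ gives $x'\in B(0,\gamma)$ with $0\le f_{\bar p}(x')\le f_p(x)+\eta$. Hence $f_p\ge-\eta$, and so $g\ge-\varepsilon$, on $B[0,2r]$.

Let $\vartheta(u^*,p)\in B[0,r/2]$ be the point $\xi$ supplied by Lemma 3.1. Then (4.1) holds with $u=\vartheta(u^*,p)$, and

$$f_p(\vartheta(u^*,p))\le\varepsilon+r\delta\le2\varepsilon<\gamma. \tag{4.8}$$

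In particular, $\vartheta(u^*,p)$ is the unique minimizer of $f_p-u^*$ on $B(0,r)$, and so $\vartheta(0,\bar p)=0$. Also $u^*\in\partial f_p(\vartheta(u^*,p))$, and by (4.5) no other point of $B(0,r)$ has this subgradient. This proves (4.3), and hence (ii). It remains to prove (4.2) for some constant, since that gives (iii), (iv), (v), and the limit required in (i).

Let $(u_i^*,p_i)\in W_\delta$, $x_i:=\vartheta(u_i^*,p_i)$, and $\Delta:=\ell\,d(p_1,p_2)^s\le\eta$. By (4.7) and (4.8), there exist $y_1,y_2\in B(0,r)$ with

$$\begin{aligned}
\|y_1-x_2\|&\le\Delta, &\qquad f_{p_1}(y_1)&\le f_{p_2}(x_2)+\Delta,\\
\|y_2-x_1\|&\le\Delta, &\qquad f_{p_2}(y_2)&\le f_{p_1}(x_1)+\Delta.
\end{aligned}$$

Write (4.1) for $(u,p,u^*)=(x_i,p_i,u_i^*)$ at $x=y_i$, and add the two inequalities. This gives

$$\begin{aligned}
\kappa\|y_1-x_1\|^q&\le2\Delta-\langle u_1^*,y_1-x_1\rangle-\langle u_2^*,y_2-x_2\rangle\\
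&=2\Delta-\langle u_1^*,y_1-x_2\rangle-\langle u_2^*,y_2-x_1\rangle+\langle u_1^*-u_2^*,x_1-x_2\rangle\\
&\le2(1+\delta)\Delta+\|u_1^*-u_2^*\|\,\|x_1-x_2\|.
\end{aligned}$$

Since $\Delta\le1$ and $q>1$,

$$\|x_1-x_2\|^q\le(\|y_1-x_1\|+\Delta)^q\le2^q\big(\|y_1-x_1\|^q+\Delta\big).$$

The last two estimates give (4.2). ∎

*Remark.* Prox-regularity was used only in Step 2, and the constraint qualification only in Step 3. Under $s$-$(\mathcal{BCQ})$ without prox-regularity, statements (ii), (iv), (v), and (vi) therefore remain equivalent, and they imply (i) and (iii). The converse then fails, as [18, Example 3.1] shows. For background on single-valued localizations such as (4.3), see [8].
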